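# Finding Rare Solutions of Linear Inequalities in Randomized Polynomial Time, up to an Additive Error

Claude

*Autonomous unpublished manuscript*

**Mathematics Subject Classification:** 60C05, 60E15, 68Q25, 68W20, 90C10, 90B35

**Keywords:** probabilistic method, rare events, randomized rounding, linear programming, log-concavity

## Abstract

Suppose that $m$ inequalities on sums of $n$ independent random variables hold simultaneously with probability $\epsilon>0$. Each variable takes at most $N$ values, and each summand lies in $[0,1]$. Algorithmic Chernoff-Hoeffding inequalities construct a solution when the union bound certifies that one exists. We remove the need for a certificate, at the price of randomization and an additive error. In time polynomial in the input length, however small $\epsilon$ is, our algorithm finds a point that violates no inequality by more than $O(L^2\sqrt{1+\ln(1/\epsilon)})$, where $L=O(\log(2mnN))$. Unless NP = RP, the square root of $\ln(1/\epsilon)$ cannot be replaced by a smaller power. The analysis also gives a two-sided large deviation estimate and an approximate form of log-concavity for such sums. Both allow the same kind of additive error and lose logarithmic factors in the exponent. We give applications to packing programs and to resource constrained scheduling with large capacities.

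## 1 Introduction

Many existence proofs by the probabilistic method concern events of the following kind. Let $X_1,\dots,X_n$ be independent dice. Die $j$ has a set $S_j$ of at most $N$ faces and shows face $k$ with rational probability $p_{jk}>0$. Given rational weights $w_{ij}(k)\in[0,1]$ and rational bounds $b_i$, put

$$\psi_i(x)=\sum_{j=1}^n w_{ij}(x_j),\qquad E_i=\text{“}\psi_i(X)\le b_i\text{”},\qquad i=1,\dots,m.$$

Lower bounds on sums are covered by replacing $w$ with $1-w$. Let $\epsilon=\mathbb P(\bigcap_i E_i)$. If $\epsilon>0$, sampling finds a point of $\bigcap_i E_i$ after about $1/\epsilon$ trials.

Srivastav and Stangier ([17], Definition 2.5) posed the problem of constructing such a point deterministically, with a running time that is polynomial in $\log(1/\epsilon)$. This asks for two things: the removal of randomness, and an exponential gain over sampling. Efficient algorithms are known when there is a particular reason for $\epsilon$ to be positive:

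- If the Chernoff-Hoeffding bounds on the $\mathbb P(E_i^c)$ sum to less than one, the method of conditional probabilities applies (Raghavan [14], Srivastav and Stangier [17]).
- If the events satisfy the hypothesis of the Lovász Local Lemma, the resampling algorithm of Moser and Tardos [10] applies.
- Discrepancy algorithms (Bansal [1], Lovett and Meka [7]) make the partial colouring method constructive. Rothvoss [15] and Eldan and Singh [5] find partial colourings in symmetric convex sets of sufficiently large Gaussian measure.

For general systems much less is available. The generator of O'Donnell, Servedio and Tan [11] solves the case of fair coins deterministically, in time $n^{\mathrm{poly}(\log m,1/\epsilon)}$. Rounding a vertex of the linear relaxation takes polynomial time, but its error bound is of order $\sqrt{\min(m,n)\log m}$ whatever the value of $\epsilon$.

We obtain the exponential gain for arbitrary systems, up to an additive error. Throughout the paper,

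$$L=\lceil\log_2(20mnN)\rceil\ge5.$$

Our main result (Theorem 2.7) implies the following.

*Whenever $\mathbb P(\bigcap_i E_i)=\epsilon>0$, a randomized polynomial-time algorithm, which need not know $\epsilon$, finds with probability at least $1/2$ a point $x$ with*

$$\psi_i(x)\le b_i+O\Big(L^2\sqrt{1+\ln(1/\epsilon)}\Big)\qquad(i=1,\dots,m).$$

So, up to logarithms, $\ln(1/\epsilon)$ takes the place of $\min(m,n)$ in the classical rounding bound. No symmetry, sparsity or monotonicity is assumed, and the deviations $b_i-\mathbb E\psi_i$ are not multiplied by any factor. For example, if $m$ and $N$ are polynomial in $n$ and $\epsilon=\exp(-n^{0.1})$, the error is $n^{0.05}$ times a polylogarithm, although the sums may fluctuate by $\sqrt n$.

An error of order $\sqrt{\ln(1/\epsilon)}$ is unavoidable unless NP = RP (Theorem 3.3). In particular, the problem of [17] has no exact solution for general systems, under the same assumption. We do not remove the randomness.

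The algorithm casts every die twice, assigns random prices to changes of the outcome, and repairs the violated inequalities by linear programming. The proof has two parts. First, the expected price of a repair is at most $4\ln(1/\epsilon)$. Second, after a small relaxation, a cheap optimal repair is almost integral: its number of fractional variables is bounded by its price times $O(L^3)$, rather than by $m$.

The expected price is a convex function of $b$, and it also bounds the probability from below (Theorem 2.8). We deduce an approximate discrete counterpart of Prékopa's theorem [13] that distribution functions of log-concave vectors are log-concave (Corollary 2.9).

Several ingredients have predecessors. Random linear objectives were used for partial colouring in [5]. Barvinok and Samorodnitsky [2] and Hazan and Jaakkola [6] bounded partition functions by randomly perturbed maxima, and the logistic distribution plays this role in [2]. Our Lemma 2.3 is of that type, and is related to the concentration inequalities of Maurey [8] and Talagrand [18]. Lemma 2.4 is an analogue of the conic Steiner formula (see McCoy and Tropp [9]). We also use Maurey's sampling argument [12].

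Running times refer to a Turing machine with fair random bits. We analyse the algorithm with real random numbers, and show at the end of Section 2.4 that polynomially many bits suffice.

## 2 Algorithmic Inequalities for Rare Events

### 2.1 Classical Inequalities

We use the following standard bounds (see [3]).

**Theorem 2.1** (Hoeffding, Bernstein, Chernoff) *Let $Y$ be a sum of independent random variables $Y_j$, and let $t>0$.*

*(a) If $Y_j$ lies in an interval of length $r_j$, then $\mathbb P(Y>\mathbb EY+t)\le\exp(-2t^2/\sum_j r_j^2)$.*

*(b) If all $Y_j\in[0,1]$, then $\mathbb P(Y>\mathbb EY+t)\le\exp(-t^2/(2\operatorname{Var}Y+t))$.*

*(c) If all $Y_j\in[0,1]$, then $\mathbb P(Y<\mathbb EY/2)\le e^{-\mathbb EY/8}$. If moreover $\mathbb EY\le t/2$, then $\mathbb P(Y>t)\le e^{-t/6}$.*

Let $\sigma(t)=1/(1+e^{-t})$. A random variable with distribution function $\sigma$ is called *logistic*. Its density $\sigma(t)\sigma(-t)$ is even, is at most $1/4$ everywhere, and is at least $1/6$ on $[-1,1]$.

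### 2.2 Random Prices

**Definition 2.2** (Prices) For each $j$ draw two copies $K_j^+,K_j^-$ of $X_j$ and a logistic variable $c_j$, all independent. The *first choice* of die $j$ is $K_j^+$ if $c_j>0$, and $K_j^-$ otherwise. The other copy is its *second choice*. The *price* of face $k$ is

$$\pi_j(k)=\begin{cases}0&\text{if $k$ is the first choice,}\\ \min(|c_j|,1)&\text{if $k$ is the second choice and not the first,}\\ 1&\text{otherwise.}\end{cases}$$

Faces of price $1$ are called *expensive*.

**Lemma 2.3** *For every nonempty set $B\subseteq\prod_j S_j$,*

$$\mathbb E\min_{x\in B}\sum_j\pi_j(x_j)\le4\ln\frac1{\mathbb P(X\in B)}.$$

**Proof.** We show that every function $v:\prod_jS_j\to[-\infty,\infty)$ satisfies

$$\mathbb E\max_x\Big(v(x)-\sum_j\pi_j(x_j)\Big)\ge4\ln\mathbb Ee^{v(X)/4}.\tag{1}$$

The lemma is the case in which $v=0$ on $B$ and $v=-\infty$ elsewhere. If $v\equiv-\infty$, there is nothing to prove.

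*Case $n=1$.* Normalize $\max v=0$ and put $\tilde v=\max(v,-1)$. Let $W$ and $W'$ be the values of $\tilde v$ at the first and second choice. They are independent copies of $\tilde v(X)$, and are independent of $|c_1|$. No price exceeds $1$, so the maximum in (1) is at least $-1$. Hence it is at least $\max(W,W'-|c_1|)$.

The density of $|c_1|$ is at least $1/3$ on $[0,1]$. The left side of (1) is therefore at least

$$\mathbb EW+\tfrac16\,\mathbb E(W'-W)_+^2=\mathbb EW+\tfrac16\operatorname{Var}W.$$

On the other hand, $v\le\tilde v$, and $e^z\le1+z+\frac23z^2$ for $|z|\le\frac14$. So the right side of (1) is at most

$$\mathbb EW+4\ln\mathbb Ee^{(W-\mathbb EW)/4}\le\mathbb EW+\tfrac16\operatorname{Var}W.$$

*Case $n>1$.* Let $M(k)$ be the maximum of $v(x)-\sum_{j<n}\pi_j(x_j)$ over all $x$ with $x_n=k$. Condition on the prices of the first $n-1$ dice and apply the first case to $M$. The left side of (1) is then at least

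$$4\,\mathbb E\ln\sum_kp_{nk}e^{M(k)/4}\ge4\ln\sum_kp_{nk}e^{\mathbb EM(k)/4},$$

by Jensen's inequality. Applying the induction hypothesis to each $\mathbb EM(k)$ gives (1). □

Now consider the linear program

$$\min\sum_{j,k}\pi_j(k)z_{jk}\quad\text{subject to}\quad\sum_{j,k}w_{ij}(k)z_{jk}\le b_i\ \ \forall i,\qquad\sum_kz_{jk}=1\ \ \forall j,\qquad z\ge0.\tag{2}$$

Its feasible region does not depend on the prices. Let $V(b)$ be its expected optimal value, with $V(b)=\infty$ if it is infeasible. The value of such a program is convex in its right-hand side, so $V$ is convex. If $V(b)$ is finite, then $V(b)\le n$. Every point of $\bigcap_iE_i$ gives a solution of (2), so Lemma 2.3 yields

$$V(b)\le4\ln(1/\epsilon).\tag{3}$$

### 2.3 0–1 Variables

In this subsection $A\in[-1,1]^{m\times n}$ is a fixed matrix with rows $a_i$, and $\beta\in\mathbb R^m$ is a fixed vector such that

$$P_0=\{y\in[0,1]^n:Ay\le\beta\}$$

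is nonempty. Let $D$ be an integer with $1\le D\le32n$, and put

$$\Lambda=L^2\sqrt D,\qquad R=D/\Lambda=\sqrt D/L^2,\qquad P=\{y\in[0,1]^n:Ay\le\beta+\Lambda\mathbf 1\}.$$

Let $c_1,\dots,c_n$ be independent logistic variables with signs $s_j$. We maximize $c\cdot y$ over $P$. Equivalently, we minimize

$$\operatorname{cost}(y)=\sum_j|c_j|\,\big|y_j-\mathbf 1_{\{c_j>0\}}\big|=\sum_j(c_j)_+-c\cdot y.$$

The polytope $P$ has full dimension, because it contains a neighbourhood of $P_0$ in the cube. The normal cones at its vertices are thus pointed, have disjoint interiors, and cover $\mathbb R^n$. Fix a triangulation of each of them that uses no new rays.

Each resulting simplicial cone belongs to a vertex $y$. It is spanned by linearly independent vectors

$$a_i\ \ (i\in T),\qquad\tau_je_j\ \ (j\notin J).$$

Here the rows in $T$ are tight at $y$, we have $\tau_j=2y_j-1\in\{-1,1\}$ for $j\notin J$, and the submatrix $A_{TJ}$ is square and nonsingular. We call $(y,T,J)$ a *basis* and $f=|T|=|J|$ its *size*. The vertex $y$ has at most $f$ fractional coordinates.

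Almost surely $c$ lies in the interior of exactly one of these cones, and then $y$ is the unique optimum. There is a unique $\lambda\ge0$ supported on $T$ such that $u=A^{\mathsf T}\lambda$ satisfies

$$c_j=u_j\ \ (j\in J),\qquad\tau_j(c_j-u_j)>0\ \ (j\notin J).\tag{4}$$

From now on $y,T,J,f,\lambda,u$ denote these functions of $c$. Define

$$h(t)=\ln\frac{1+e^{2t}}{1+e^t},\qquad\ell_j=\begin{cases}h(u_j)+h(-u_j)&j\in J,\\h(\tau_ju_j)&j\notin J,\end{cases}\qquad\ell=\sum_j\ell_j.$$

**Lemma 2.4** (Doubling identity) $\ \mathbb E\,[2^fe^{-\ell}]=1$.

**Proof.** Fix a basis and substitute $c_J=A_{TJ}^{\mathsf T}\lambda$. Given $\lambda$, the condition (4) for an index $j\notin J$ holds with probability $\sigma(-\tau_ju_j)$, independently for different $j$. So, on the event that this basis occurs, $\lambda\in\mathbb R_+^T$ has the sub-probability density

$$\rho(\lambda)=|\det A_{TJ}|\prod_{j\in J}\sigma(u_j)\sigma(-u_j)\prod_{j\notin J}\sigma(-\tau_ju_j).$$

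(For $f=0$ this is a single atom.) By the definition of $h$, we have $e^{-\ell}=\rho(2\lambda)/\rho(\lambda)$. The contribution of the basis to the expectation is therefore

$$\int2^f\rho(2\lambda)\,d\lambda=\int\rho(\lambda)\,d\lambda.$$

This is the probability of the basis, and these probabilities sum to one. □

By this identity, a large basis with small $\ell$ is improbable. To bound $\ell$, define for $v\in\mathbb R^n$

$$Q(v)=\sum_j\min(v_j^2,1),\qquad\Gamma(v)=\sum_j|c_j|\,\mathbf 1_{\{c_j\text{ lies strictly between }0\text{ and }v_j\}}.$$

**Lemma 2.5** *Let $v$ be a fixed vector with $\|v\|_\infty\le\vartheta\le1$, where $\vartheta>0$, and let $t>0$. Each of the following inequalities fails with probability at most $e^{-t}$:*

*(a) $\|v\|_2^2\le24(\Gamma(v)+\vartheta t)$;*

*(b) $\sum_js_jv_j\le\sqrt{2t}\,\|v\|_2$.*

**Proof.** The summands $\Gamma_j$ of $\Gamma(v)$ are independent, lie in $[0,\vartheta]$, and have expectation at least $v_j^2/12$. Since $e^{-z}\le1-z/2$ on $[0,1]$,

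$$\mathbb Ee^{-\Gamma(v)/\vartheta}\le\exp\big(-\|v\|_2^2/(24\vartheta)\big).$$

Markov's inequality gives (a). Part (b) is Theorem 2.1 (a). □

We apply the lemma on finite nets. For $1\le g\le n$, let $\mathcal N_g$ be the set of vectors $\tilde\lambda\ge0$ with $\|\tilde\lambda\|_1\le R$ that have at most $g$ nonzero entries, all of them multiples of $n^{-3}$. As $R\le\sqrt n$,

$$|\mathcal N_g|\le(2mn^4)^g\le e^{4gL}.\tag{5}$$

If $f\le g$ and $\|\lambda\|_1\le R$, then rounding $\lambda$ down gives a vector $\tilde\lambda\in\mathcal N_g$ with

$$\|A^{\mathsf T}\tilde\lambda-u\|_\infty\le n^{-2}.\tag{6}$$

Call $c$ *cheap* if $\|c\|_\infty\le2L$ and some $y^0\in P_0$ has $\operatorname{cost}(y^0)\le D$. Put

$$\kappa=10^4,\qquad F=4000\,\kappa^3DL^3.$$

We make no attempt to optimize constants.

**Theorem 2.6** (Cheap optima are almost integral) *If $c$ is cheap, then $\|\lambda\|_1\le R$. Moreover,*

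$$\mathbb P\big(c\text{ is cheap and }\max(f,Q(u))>F\big)\le3e^{-DL^2}.$$

The plan is as follows. A large $u$ forces many coordinates away from their preferred values, so a cheap optimum has small $Q(u)$. We show this separately for the small and the large entries of $u$. Since $u$ combines only $f$ rows, it is also weakly correlated with the signs $s_j$. Together these facts give $\ell\le f/3$ for large $f$, and Lemma 2.4 applies.

**Proof.**

*Claim 1: If $c$ is cheap, then $\|\lambda\|_1\le R$ and $\Gamma(u)\le D$.*

By (4), $(c-u)\cdot(y-y^0)\ge0$. The rows in $T$ are tight at $y$, so

$$D-\operatorname{cost}(y)\ge c\cdot(y-y^0)\ge\lambda\cdot A(y-y^0)\ge\Lambda\|\lambda\|_1.$$

Thus $\|\lambda\|_1\le R$ and $\operatorname{cost}(y)\le D$. If $c_j$ lies strictly between $0$ and $u_j$, then (4) gives $j\notin J$ and $\tau_j=-s_j$. This coordinate contributes $|c_j|$ to $\operatorname{cost}(y)$. Hence $\Gamma(u)\le D$, which proves the claim.

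Put $\theta=1/(\kappa L^2)$ and $q=32\kappa^2DL$. Let $\mathcal M$ be the set of averages of $q$ vectors from $\{0,Ra_1,\dots,Ra_m\}$, with repetitions allowed. Then $|\mathcal M|\le e^{qL}$.

*Claim 2: If $\|\lambda\|_1\le R$, then some $\hat u\in\mathcal M$ has $\|\hat u-u\|_\infty\le\theta/4$.*

Draw $q$ independent vectors, each equal to $Ra_i$ with probability $\lambda_i/R$ and to $0$ with the remaining probability. Their average has mean $u$. By Theorem 2.1 (a), a given coordinate deviates by more than $\theta/4$ with probability at most

$$2\exp\big(-q\theta^2/(32R^2)\big)=2e^{-L}<1/n.$$

A union bound over the coordinates proves the claim.

For a vector $z$, define $[z]_{\eta,\vartheta}$ coordinatewise by

$$\operatorname{sign}(z_j)\min\big((|z_j|-\eta)_+,\vartheta\big).$$

Suppose $\|z-u\|_\infty\le\eta$ and $v=[z]_{\eta,\vartheta}$. Then each $v_j$ lies between $0$ and $u_j$, and

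$$\Gamma(v)\le\Gamma(u),\qquad|v_j|\ge\min(|u_j|-2\eta,\vartheta).\tag{7}$$

Put $t_0=qL+DL^2$, and $t_g=5gL+DL^2$ for $1\le g\le n$. Let $\mathcal G$ be the event that all the following instances of Lemma 2.5 hold:

- inequality (a) with $\vartheta=1$ and $t=t_0$, for $[\hat u]_{\theta/4,1}$ with $\hat u\in\mathcal M$;
- inequality (a) with $\vartheta=\theta$ and $t=t_g$, for $[A^{\mathsf T}\tilde\lambda]_{n^{-2},\theta}$ with $\tilde\lambda\in\mathcal N_g$ and $1\le g\le n$;
- inequality (b) with $t=t_g$, for $[A^{\mathsf T}\tilde\lambda]_{0,1}$ with $\tilde\lambda\in\mathcal N_g$ and $1\le g\le n$.

None of these vectors depends on $c$. By (5),

$$\mathbb P(\mathcal G^c)\le e^{-DL^2}\Big(1+2\sum_{g\ge1}e^{-gL}\Big)\le2e^{-DL^2}.\tag{8}$$

If $f=0$, then $u=0$ and there is nothing to prove. In the next two claims assume that $f\ge1$, that $c$ is cheap and that $\mathcal G$ holds. Take $\hat u$ from Claim 2 and $\tilde\lambda\in\mathcal N_f$ as in (6).

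*Claim 3:* $\ Q(u)\le(F+120f)/(\kappa L)$.

Apply (7) to $v=[\hat u]_{\theta/4,1}$. If $|u_j|>\theta$, then $|v_j|\ge\frac12\min(|u_j|,1)$. Hence

$$\sum_{j:\,|u_j|>\theta}\min(u_j^2,1)\le4\|v\|_2^2\le96(D+t_0).$$

Next apply (7) to $v=[A^{\mathsf T}\tilde\lambda]_{n^{-2},\theta}$. Then $\min(u_j^2,\theta^2)\le v_j^2+4\theta n^{-2}$, and so

$$\sum_j\min(u_j^2,\theta^2)\le24(D+\theta t_f)+1.$$

The sum of the two left sides is at least $Q(u)$. Since $t_0\le33\kappa^2DL^2$ and $24\theta t_f=120f/(\kappa L)+24D/\kappa$, we obtain

$$Q(u)\le4000\,\kappa^2DL^2+\frac{120f}{\kappa L}.$$

This is the claim.

*Claim 4: If $f>F$, then $\ell\le f/3$.*

The number $h(t)$ has the sign of $t$, and $h(t)\le t$ for $t\ge0$. Also $h(t)\le t/2+t^2/2$ for all $t$, because $h(0)=0$, $h'(0)=1/2$ and $h''\le1$. We first check that

$$\ell_j\le\min\big(h(s_ju_j),|c_j|\big).\tag{9}$$

- If $j\in J$, then $s_ju_j=|c_j|$ and $h(-|c_j|)\le0$.
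- If $j\notin J$ and $\tau_j=s_j$, then $\ell_j=h(s_ju_j)$, and $s_ju_j<|c_j|$ by (4).
- If $j\notin J$ and $\tau_j=-s_j$, then $s_ju_j>|c_j|$ by (4), so $\ell_j\le0\le h(s_ju_j)$.

In each case (9) follows.

Let $\bar u=[u]_{0,1}$. Use the first bound in (9) when $|u_j|\le1$, and use $|c_j|\le2L$ otherwise. In both cases

$$\ell_j\le\tfrac12s_j\bar u_j+3L\min(u_j^2,1).$$

By (6), the vector $[A^{\mathsf T}\tilde\lambda]_{0,1}$ is within distance $1$ of $\bar u$ in both the $1$-norm and the $2$-norm. Since $\|\bar u\|_2^2=Q(u)$, the third part of $\mathcal G$ gives

$$\ell\le\tfrac12\sqrt{2t_f}\,\big(\sqrt{Q(u)}+1\big)+\tfrac12+3LQ(u).$$

For $f>F$ we have $t_f\le6fL$ and $f\ge\kappa L$, and Claim 3 gives $Q(u)\le121f/(\kappa L)$. Therefore

$$\ell\le\frac{6\sqrt{12}\,f}{\sqrt\kappa}+\frac12+\frac{363f}{\kappa}\le\frac f3,$$

which proves the claim.

To finish, suppose that $c$ is cheap and $\mathcal G$ holds. If $f\le F$, then $Q(u)\le F$ by Claim 3. If $f>F$, then $2^fe^{-\ell}\ge e^{F/3}$ by Claim 4. By Lemma 2.4 and Markov's inequality, the latter has probability at most $e^{-F/3}\le e^{-DL^2}$. Adding (8) completes the proof. □

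### 2.4 Multivalued Random Variables

A solution of (2) may use faces other than the two that were drawn. Such faces are expensive, so they carry little mass. We round this mass first, which leaves a problem of the kind just studied.

**Algorithm REPAIR($D$)**

INPUT: The dice, the weights, a vector $b$ for which (2) is feasible, and $D\in\{1,4,16,\dots\}$ with $D\le32n$. Put $\Lambda=L^2\sqrt D$.

OUTPUT: A point $x\in\prod_jS_j$, or failure.

1. Draw $K_j^+,K_j^-,c_j$ as in Definition 2.2.
2. Compute an optimal vertex $z$ of (2).
3. Independently for each $j$, freeze die $j$ at the expensive face $k$ with probability $z_{jk}$, and leave it free with the remaining probability. Let $H$ be the set of frozen dice, and let $x_j$ be the face of $j\in H$.
4. Compute a vertex $y$ maximizing $c\cdot y$ subject to $y\in[0,1]^n$ and
$$\sum_{j\in H}w_{ij}(x_j)+\sum_{j\notin H}\big(y_jw_{ij}(K_j^+)+(1-y_j)w_{ij}(K_j^-)\big)\le b_i+2\Lambda\quad\forall i.\tag{10}$$
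Report failure if this system is infeasible.
5. Independently for each $j\notin H$, set $x_j=K_j^+$ with probability $y_j$, and $x_j=K_j^-$ otherwise.

**Theorem 2.7** (Algorithmic inequality for rare events) *There are an absolute constant $C\ge1$ and a randomized polynomial-time algorithm with the following property. If $V(b)<\infty$, then with probability at least $1/2$ it finds a point $x$ with*

$$\psi_i(x)\le b_i+CL^2\sqrt{1+V(b)}\qquad(i=1,\dots,m).\tag{11}$$

*In particular, if $\mathbb P(\bigcap_iE_i)\ge\epsilon>0$, the error is at most $CL^2\sqrt{1+4\ln(1/\epsilon)}$.*

**Proof.** Run REPAIR($D$) for every admissible $D$, and keep the output that minimizes $\max_i(\psi_i(x)-b_i)$. We analyse the smallest power of four with $D\ge\max(1,8V(b))$. It satisfies $D\le32n$ and $D\le32(1+V(b))$. Let $Z$ be the optimal value of (2), so that $\mathbb EZ=V(b)\le D/8$.

*A cheap solution survives step 3.* Let $\mu_j$ be the mass that $z$ puts on the expensive faces of die $j$. Let $\alpha_j$ be its mass on the second choice, if this differs from the first choice and is not expensive. Otherwise let $\alpha_j=0$. Then

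$$Z=\sum_j(\mu_j+|c_j|\alpha_j).$$

Define $y^0$ as follows. For a free die, give the second choice weight $\alpha_j/(1-\mu_j)$ and the first choice the rest, and let $y_j^0$ be the weight of the copy $K_j^+$. For a frozen die, put $y_j^0=\mathbf 1_{\{c_j>0\}}$.

Given the first two steps, $|H|+\operatorname{cost}(y^0)$ has expectation $Z$. Two applications of Markov's inequality show that, with probability at least $3/4$,

$$Z\le D\qquad\text{and}\qquad|H|+\operatorname{cost}(y^0)\le D.\tag{12}$$

Still given the first two steps, the left side of (10) at $y^0$ is a sum of independent variables in $[0,1]$. Its mean is $\sum_{j,k}w_{ij}(k)z_{jk}\le b_i$. The $j$-th summand takes one fixed value except with probability $\mu_j$, so the variance is at most $\sum_j\mu_j\le Z$. If $Z\le D$, Theorem 2.1 (b) shows that the sum exceeds $b_i+\Lambda$ with probability at most

$$\exp\big(-\Lambda^2/(2D+\Lambda)\big)\le e^{-2L}.$$

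Also $\mathbb P(\|c\|_\infty>2L)\le2ne^{-2L}$.

*The vertex in step 4 is almost integral.* Condition on all the $K_j^\pm$. There are at most $(nN+1)^D\le e^{DL}$ ways to freeze at most $D$ dice. Fix one of them, and set

$$a_{ij}=w_{ij}(K_j^+)-w_{ij}(K_j^-)\ \ (j\notin H),\qquad a_{ij}=0\ \ (j\in H).$$

Then (10) defines a polytope $P$ as in Section 2.3, and the same system with right-hand sides $b_i+\Lambda$ defines $P_0$. For this fixed way of freezing, neither polytope depends on $c$.

Apply Theorem 2.6 to every way of freezing for which $P_0$ is nonempty. The exceptional events have total probability at most $3e^{DL-DL^2}$. Outside all the exceptional events listed so far, $y^0$ shows that $c$ is cheap for the freezing actually made in step 3. Consequently

$$|H|\le D,\qquad f\le F,\qquad Q(u)\le F,\qquad\|\lambda\|_1\le R.\tag{13}$$

*The last rounding.* At most $F$ dice are random in step 5. By Theorem 2.1 (a), this step increases a given sum by more than $\sqrt{FL}$ with probability at most $e^{-2L}$.

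The total probability of all exceptional events is at most

$$\tfrac14+(2m+2n)e^{-2L}+3e^{DL-DL^2}<\tfrac13.$$

So with probability at least $2/3$, both (13) and

$$\psi_i(x)\le b_i+2\Lambda+\sqrt{FL}=b_i+O(L^2\sqrt D)\qquad\forall i$$

hold. This gives (11).

*Finite precision.* Fix the $K_j^\pm$. The decisions that depend on $c$ are determined by the signs of certain affine functions of $c$. These are the $c_j$, the $c_j\pm1$, and the differences between the objective values of two vertices of (2) or (10). Take them over all possible sign patterns, sets of expensive faces and ways of freezing. The resulting family does not depend on $c$, and the logarithm of its size is polynomial in $m,n,N$.

The logistic density is at most $1/4$. So, for a nonconstant affine function, the probability that its sign can be changed by moving every $c_j$ by at most $\eta$ is at most $n\eta$. Hence, for some $\eta$ with $\log(1/\eta)$ polynomial, an $\eta$-approximation of $c$ preserves all the signs with probability at least $0.99$. Vertices that are optimal for the approximation are then optimal for $c$.

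Write $c_j=\ln(U_j/(1-U_j))$ with $U_j$ uniform in $(0,1)$. Except with probability $0.01$, polynomially many bits of the $U_j$ determine such an approximation, and it can be computed in polynomial time. The discrete random choices can be simulated with total error $0.01$. Both linear programs now have rational data of polynomial length, and the success probability remains above $1/2$. □

**Remark.** The relaxation by $\Lambda$ in Theorem 2.6 cannot be omitted. Let $n$ be odd, put $\varphi(y)=\sum_jy_j-n/2$, and consider the $2n$ inequalities $\eta\varphi(y)\le y_j\le1-\eta\varphi(y)$ for a tiny $\eta>0$. Half of all 0–1 points satisfy them. Yet with probability close to $1/2$ the optimum has $\varphi(y)>0$, and then all its coordinates are fractional.

### 2.5 A Converse and Approximate Log-Concavity

Let $p_{\min}=\min p_{jk}$ and $L'=L+\ln(1/p_{\min})$. Inequalities between vectors are meant coordinatewise.

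**Theorem 2.8** *There is an absolute constant $C'$ such that, whenever $V=V(b)$ is finite,*

*(a) $\mathbb P(\psi(X)\le b)\le e^{-V/4}$;*

*(b) $\mathbb P\big(\psi(X)\le b+CL^2\sqrt{1+V}\,\mathbf 1\big)\ge\exp\big(-C'L^4L'(1+V)\big)$.*

The value of (2) lies in $[0,n]$. So averaging $O(n^2)$ samples estimates $V$ to within $1$ with high constant probability.

**Proof.** Part (a) is (3). For (b), let $B$ be the set of points satisfying (11). Consider the run of REPAIR($D$) analysed above, with real random numbers. With probability at least $2/3$ it satisfies (13) and ends in $B$. We show that its output is close to a sample from one of few distributions, none of which can favour a very small set.

Let $\mathcal N=\mathcal N_{\min(F,n)}$, so that $|\mathcal N|\le e^{4FL}$. For $\tilde\lambda\in\mathcal N$ and every $j$, define

$$\tilde u_j=\sum_i\tilde\lambda_i\big(w_{ij}(K_j^+)-w_{ij}(K_j^-)\big),\qquad Y_j^{\tilde\lambda}=\begin{cases}K_j^+&c_j>\tilde u_j,\\K_j^-&\text{otherwise.}\end{cases}$$

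Call $j$ a *near tie* if $|c_j-\tilde u_j|\le n^{-2}$. Given the $K_j^\pm$ and $\tilde\lambda$, near ties occur independently, each with probability at most $n^{-2}/2$. So there are at least $8FL$ of them with probability at most $2^{-8FL}$. The probability that this happens for some $\tilde\lambda\in\mathcal N$ is less than $1/6$.

In a run satisfying (13), round $\lambda$ down to $\tilde\lambda\in\mathcal N$. By (6), $|\tilde u_j-u_j|\le n^{-2}$ for $j\notin H$. Thus

$$Q(\tilde u)\le Q(u)+|H|+2\le3F.$$

By (4), $x_j=Y_j^{\tilde\lambda}$ unless $j\in H\cup J$ or $j$ is a near tie. Let $B^*$ be the set of points within Hamming distance $10FL$ of $B$. We have shown that

$$\tfrac12\le\sum_{\tilde\lambda\in\mathcal N}\mathbb P\big(Y^{\tilde\lambda}\in B^*,\ Q(\tilde u)\le3F\big).\tag{14}$$

Fix $\tilde\lambda$ and condition on the $K_j^\pm$. The signs of the $c_j-\tilde u_j$ are independent. Their joint density with respect to uniform signs has second moment

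$$\prod_j\big(1+\tanh^2(\tilde u_j/2)\big)\le e^{Q(\tilde u)}.$$

If uniform signs are used to choose between $K_j^+$ and $K_j^-$, the chosen point has, unconditionally, the law of $X$. By the Cauchy-Schwarz inequality, each term of (14) is therefore at most $e^{3F/2}\,\mathbb P(X\in B^*)^{1/2}$. Hence

$$\mathbb P(X\in B^*)\ge e^{-O(FL)}.$$

A point has at most $(nN+1)^r$ points within Hamming distance $r$, and each of them is at most $p_{\min}^{-r}$ times as probable. So

$$\mathbb P(X\in B^*)\le e^{10FLL'}\,\mathbb P(X\in B).$$

Since $F=O(L^3(1+V))$, part (b) follows. □

**Corollary 2.9** (Approximate log-concavity) *Suppose that $\mathbb P(\psi(X)\le b^{(r)})\ge e^{-d}$ for each of finitely many vectors $b^{(r)}$. Then every convex combination $b$ of them satisfies*

$$\mathbb P\big(\psi(X)\le b+CL^2\sqrt{1+4d}\,\mathbf 1\big)\ge\exp\big(-C'L^4L'(1+4d)\big).$$

*For rational $b$, a point of this event can be found in randomized polynomial time.*

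**Proof.** By (3) and the convexity of $V$, we have $V(b)\le4d$. Apply Theorems 2.8 and 2.7. The proof of Theorem 2.8 does not use the rationality of $b$. □

An error of order $\sqrt d$ is necessary here, without any complexity assumption. Take $n$ fair coins and $n$ sets of discrepancy $\Omega(\sqrt n)$ (see [16]). For each set, use the two sums that count its zeros and its ones. The right-hand sides $\psi(\mathbf 0)$ and $\psi(\mathbf 1)$ each have probability at least $2^{-n}$. Every 0–1 point exceeds their midpoint by $\Omega(\sqrt n)$ in some coordinate.

## 3 Integer Programming

In packing problems the additive error can be traded for a loss in the objective, so that the solution is exactly feasible. In Sections 3.1 and 3.2, a lower bound $\epsilon$ on the success probability is given. We let $\Delta$ be any given integer with

$$\Delta\ge CL^2\sqrt{1+4\ln(1/\epsilon)},$$

where $L$ refers to the system to which Theorem 2.7 is applied. We assume that all capacities are at least $b_{\min}\ge16\Delta$, and put $\delta=4\Delta/b_{\min}\le1/4$.

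Both applications use the same thinning step. Suppose that items with sizes in $[0,1]$ exceed a capacity by at most $\Delta$. Remove each item independently with probability $\delta$. If the capacity was exceeded, the removed size has expectation at least $\delta b_{\min}=4\Delta$. By Theorem 2.1 (c), the capacity is still exceeded with probability at most

$$e^{-\Delta/2}\le e^{-2L}.\tag{15}$$

### 3.1 Integer Programs of Packing Type

Consider the program $\max\{g^{\mathsf T}x:Ax\le b,\ x\in\{0,1\}^n\}$, where $A$ and $g$ have rational entries in $[0,1]$. Let $X$ be obtained by independent randomized rounding of a given rational point of $[0,1]^n$. The next theorem competes with the best of $1/\epsilon$ such roundings.

**Theorem 3.1** *Suppose that $\mathbb P(AX\le b,\ g^{\mathsf T}X\ge\zeta)\ge\epsilon$ for a given $\zeta$, and that all $b_i\ge b_{\min}\ge16\Delta$. Then a 0–1 vector $x$ with*

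$$Ax\le b\qquad\text{and}\qquad g^{\mathsf T}x\ge(1-8\Delta/b_{\min})(\zeta-\Delta)$$

*can be found in expected polynomial time.*

**Proof.** Treat the objective as one more inequality. Theorem 2.7 gives a point $x'$ with $Ax'\le b+\Delta\mathbf 1$ and $g^{\mathsf T}x'\ge\zeta-\Delta$. Apply the thinning step to $x'$. By (15), the result is infeasible with probability less than $1/100$. By Markov's inequality, it loses more than a fraction $2\delta$ of its value with probability at most $1/2$. Success can be checked, so we repeat until it occurs. □

### 3.2 Resource Constrained Scheduling

We use the model of [17]. There are $n$ jobs of unit length, and job $j$ may not run before time $r_j$. It needs a rational amount $R_i(j)\in[0,1]$ of resource $i$, of which $b_i$ units are available in each time slot. The processors count as one of the resources.

**Theorem 3.2** *Let $T\le2n$. Place each job $j$ independently in a slot from $\{r_j,\dots,T\}$, according to given rational probabilities. Suppose that the resulting schedule is feasible with probability at least $\epsilon$, and that all $b_i\ge b_{\min}\ge16\Delta$. Then a feasible schedule of length at most*

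$$(1+32\Delta/b_{\min})\,T+1$$

*can be found in expected polynomial time.*

**Proof.** Apply Theorem 2.7 with one inequality for each resource and slot. This gives a schedule of length $T$ in which no capacity is exceeded by more than $\Delta$. Apply the thinning step to the jobs.

Divide the slots into groups of at most $G=\lfloor1/(4\delta)\rfloor\ge1/(8\delta)$ slots, using $\lceil T/G\rceil$ groups. Place the jobs removed from each group in one new slot after time $T$. This respects the start times, and adds at most $8\delta T+1$ slots.

The expected demand for resource $i$ in a new slot is at most $G\delta(b_i+\Delta)\le b_i/2$. By Theorem 2.1 (c), it exceeds $b_i$ with probability at most $e^{-b_i/6}\le e^{-2L}$. Together with (15), a union bound shows that all slots are feasible with probability at least $0.99$. We repeat until this happens. □

### 3.3 The Additive Error Cannot Be Avoided

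We use the following theorem of Charikar, Newman and Nikolov [4]. There is a constant $\gamma_0>0$ such that, for systems of $O(n_0)$ sets on $n_0$ points, it is NP-hard to distinguish discrepancy zero from discrepancy at least $\gamma_0\sqrt{n_0}$.

**Theorem 3.3** *Fix $0<\gamma\le1$. Consider instances with $n$ fair coins, 0–1 weights and $\epsilon=\mathbb P(\bigcap_iE_i)\ge2^{-n^\gamma}$. Unless NP = RP, no randomized polynomial-time algorithm achieves error at most $\frac{\gamma_0}2\sqrt{\ln(1/\epsilon)}$ with probability at least $1/2$ on all such instances.*

**Proof.** Given a set system on $n_0$ points, take one coin for each point. For each set $S$ impose

$$\sum_{j\in S}x_j\le|S|/2,\qquad\sum_{j\in S}(1-x_j)\le|S|/2.$$

Add coins of weight zero until $n^\gamma\ge n_0$. This increases the size only polynomially.

If the discrepancy is zero, then $\epsilon\ge2^{-n_0}$. With probability at least $1/2$, the algorithm then returns a colouring of discrepancy at most $\gamma_0\sqrt{n_0\ln2}<\gamma_0\sqrt{n_0}$. If the discrepancy is at least $\gamma_0\sqrt{n_0}$, no such colouring exists. Running the algorithm up to its time bound and checking the output thus solves an NP-hard problem with one-sided error. □

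## 4 Conclusion

(a) Theorems 2.7 and 3.3 determine, up to a factor $O(L^2)$ and assuming NP ≠ RP, the worst-case error with which systems of probability $2^{-n^\gamma}$ can be solved in randomized polynomial time. A deterministic version of Theorem 2.7 would complete the programme of [17] in this approximate form. We have no polynomial-time deterministic version, even for constant $\epsilon$.

(b) We do not know how far the factor $L^2$ can be reduced. With $d=1+\ln(1/\epsilon)$, an error bound of order $\sqrt{d\log(2+m/d)}$ would match the bound of Spencer's theorem when $d$ is of order $n$.

(c) Theorem 2.8 and Corollary 2.9 lose a factor $O(L^4L')$ in the exponent. It would be interesting to know whether a constant factor is possible with a comparable additive error.
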